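# Exact Recovery of the Rank of a Gaussian Vector from Fewer Observations than the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample of size $n$ spans at most $n$ directions, so the rank $d$ of a covariance matrix appears to be out of reach when $n<d$. We show that for Gaussian data it can still be recovered exactly, and we determine when. The procedure needs only a lower bound on the nonzero eigenvalues. For well-conditioned matrices, exact recovery is possible if and only if $d-n=o(d/\log d)$. More generally, there is a trichotomy governed by the limit $\beta$ of $(d-n)\log D/D$, where $D$ is an effective rank. When the eigenvalue bound is small relative to the average eigenvalue, the optimal probability of recovery converges to $2\Phi\big(\sqrt{E_1(2\beta/\pi)/8}\big)-1$, where $E_1$ is the exponential integral. The limit is attained by explicit, asymptotically normal estimators, which also give confidence intervals of bounded length. When $n$ is any fixed fraction of $d$, we show that the optimal error for well-conditioned matrices is $d^{\alpha+o(1)}$, with an explicit $\alpha\in(0,1)$.

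## 1 Introduction

How many independent sources drive a large panel of measurements? Must we collect more observations than there are sources before we can count them? Suppose that $X_1,\ldots,X_n$ are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$ and that $\Sigma$ has rank $d$. If $n>d$, the sample reveals $d$. If $n\le d$, the sample has rank $n$ whatever $d$ is, and methods that look for a cut-off among the sample eigenvalues, such as [3], have nothing to find.

Zhang [1], [2] asked for probabilistic statements about $d$ in this situation. He obtained confidence intervals from the largest entries of the observations, assuming that $d$ is fixed and that $\Sigma$ is the Gram matrix of i.i.d. uniform unit vectors. He left open both inference for general correlation structures and the question of optimality. For general $\Sigma$, one can estimate the population spectrum [4], [5], [6]. In particular, the results of Kong and Valiant [6] locate the rank of a well-conditioned matrix to within $o(d)$, even with somewhat fewer than $d$ observations. We know of no earlier result that identifies the rank itself for a general spectrum, or that gives the optimal error.

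Some assumption is necessary, because adding very small eigenvalues changes the rank with almost no effect on $n\le d$ observations. We assume that all nonzero eigenvalues are at least a known $\tau>0$. This parallels the minimum-mass assumption in estimating the support size of a discrete distribution; see [7], and [8] for the testing problem without that assumption.

The idea of our method is as follows. The smallest singular values of a nearly square Gaussian matrix are repelled from zero with a strength that depends on $d-n$ [9]. Each dyadic scale of singular values carries a bounded amount of information about this integer. The unknown eigenvalues of $\Sigma$ can imitate the effect at coarse scales, but not at fine ones. The rank is therefore identifiable exactly when the number of fine scales diverges. We locate the boundary between the two kinds of scales, including its constant. A single analytic function supplies both the estimator and the least favorable spectra.

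Several ingredients are borrowed. The estimator inverts the Marchenko–Pastur equation [10] by a contour integral, as in Mestre [5]. Its centering and covariance kernel are those of Bai and Silverstein [11]. Their theorem does not cover our unbounded spectra and shrinking scales, so we give a direct proof by Stein's method, in the spirit of [12]. The lower bounds draw on moment matching [7], on the study of undetectable spikes [13], and on Janson's way of identifying a likelihood ratio from its second moment [14]. Complex-analytic interpolation was used to find minimax exponents in [15].

Section 2 constructs the estimator. Section 3 establishes the trichotomy and the optimal probability of recovery. Section 4 treats samples that are a fixed fraction of the rank, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Rank Inference from the Gram Matrix

### 2.1 The Rank as a Residue

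Let $W$ be the $n\times n$ matrix with entries $X_i^TX_j/\tau$. Let $\lambda_1,\ldots,\lambda_d\ge1$ be the nonzero eigenvalues of $\Sigma/\tau$. Put

$$r=d-n,\qquad D=\sum_{k=1}^d\frac1{\lambda_k},\qquad s(x)=\operatorname{tr}(W+x)^{-1}.$$

For $v>0$, let $\hat K(v)$ be the unique $x>-\lambda_{\min}(W)$ with $s(x)=1/v$. The Marchenko–Pastur equation suggests that $\hat K$ is close to

$$K(v)=nv-\sum_k\frac{\lambda_kv}{\lambda_k+v},\qquad\text{and}\qquad \frac{K(v)}{v^2}=\sum_k\frac1{v+\lambda_k}-\frac rv. \tag{2.1}$$

Thus $-r$ is the residue of $K(v)/v^2$ at zero, while all nuisance poles lie in $(-\infty,-1]$.

To isolate this residue, fix a smooth probability density $h$ supported in $[y_0,y_1]\subset(0,\infty)$. For $L>0$ define, with principal branches,

$$f_L(w)=\frac{2e^{1-\sqrt{1+w}}}{1+\sqrt{1+w}}\int h(y)\,\frac{\cosh(yL\arccos w)}{\cosh(yL\pi/2)}\,dy. \tag{2.2}$$

This function equals $1$ at zero and is exponentially small in $L$ on $[1,\infty)$.

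### 2.2 The Estimator and Its Limiting Distribution

Set $\hat L=\frac2\pi\log\hat K(1)$. Continue $\hat K$ analytically from $v=1/2$ along a vertical segment, and define

$$\tilde d=n-\frac1{2\pi i}\int_{1/2-i\hat L^3}^{1/2+i\hat L^3}f_{\hat L}(-v)\left(\frac{\hat K(v)}{v^2}-\frac{\hat K''(v)}{2\hat K'(v)}\right)dv. \tag{2.3}$$

If $W$ is singular, if $\hat K(1)\le1$, or if the continuation fails, set $\tilde d=\operatorname{rank}W$.

**Theorem 2.1 (Normal Limit for the Rank Estimator)** *Let $y_0>1$. Consider any sequence of models with $d\ge n$, $D\to\infty$ and $r\log D/D\to\beta\in[0,\infty)$. Then, with $a=2\beta/\pi$,*

$$\tilde d-d\xrightarrow{\text{dist.}}\mathcal N\big(0,\sigma_h^2(a)\big),\qquad \sigma_h^2(a)=2\int ye^{ay}h(y)^2\,dy. \tag{2.4}$$

*Moreover, $\hat a=(\tilde d-n)/\hat K(\hat L^{-1/2})$ converges to $a$ in probability. Hence, for $z>0$, the interval $\tilde d\pm z\sigma_h(\hat a)$ covers $d$ with probability tending to $2\Phi(z)-1$.*

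There is no normalization in (2.4): the error stays bounded although the number $r$ of unseen directions may diverge. The theorem places no upper bound on the eigenvalues and no condition on the eigenvectors or on $p$.

Write $E_1(a)=\int_1^\infty e^{-ay}\,dy/y$, with $E_1(0)=\infty$. The Cauchy–Schwarz inequality, together with smooth truncations of $e^{-ay}/y$, gives

$$\inf_{h:\,y_0>1}\sigma_h^2(a)=2/E_1(a). \tag{2.5}$$

In particular, the variance can be made arbitrarily small when $\beta=0$. Rounding $\tilde d$ then returns the rank.

## 3 Optimality and the Trichotomy of Rank Recovery

### 3.1 Comparing Two Spectra

Our lower bounds rest on a finite-sample inequality. Here a *spectrum* $(\lambda_k)$ determines the law of $\sum_k\lambda_kz_kz_k^T$, where the $z_k$ are independent $\mathcal N(0,I_n)$ vectors. We write $\|\cdot\|$ for the total variation norm of a signed measure.

**Theorem 3.1 (Comparison Inequality)** *Let $N\ge n+3$ and $B\sim\mathrm{Beta}(n/2,(N-n)/2)$.*

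*(a) Let $(\lambda_k)$ and $(\lambda_k')$ be finite spectra in $[0,1]$, with laws $P$ and $P'$. Suppose that $(\lambda_k)$ contains at least $N$ ones. Put*

$$m_j=\sum_k\big(1-(1-\lambda_k')^j\big)-\sum_k\big(1-(1-\lambda_k)^j\big).$$

*If the right side below is finite, then $P'\ll P$ and*

$$E_P\Big(\frac{dP'}{dP}\Big)^2\le E\exp\Big(\sum_{j\ge1}\frac{B^jm_j^2}{2j}\Big). \tag{3.1}$$

*(b) Let $P_\lambda$ correspond to $N$ ones and one further eigenvalue $\lambda$. For every finite signed measure $\Delta$ on $[0,1]$,*

$$\Big\|\int P_\lambda\,\Delta(d\lambda)\Big\|^2\le\sum_{j\ge0}E[B^j]\Big(\int(1-\lambda)^j\Delta(d\lambda)\Big)^2. \tag{3.2}$$

Only differences of power sums enter (3.1). It is therefore useful even when both laws are far from a standard Wishart law.

### 3.2 The Trichotomy

For $d\le p$, let $\mathcal C$ be the class of $p\times p$ covariance matrices with rank at most $d$, trace at most $p$, and nonzero eigenvalues at least $\tau$. Correlation matrices satisfy the trace condition. Put

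$$\kappa=\frac p{\tau d},\qquad D_0=\frac d\kappa=\frac{\tau d^2}p.$$

Let $\mathcal B\subset\mathcal C$ consist of the matrices of rank at most $d$ whose nonzero eigenvalues lie in $[\tau,\kappa\tau]$. For either class, the optimal probability of recovery is

$$\mathcal P=\sup_{\hat d}\inf_\Sigma P_\Sigma(\hat d=\operatorname{rank}\Sigma),$$

where the supremum is over all estimators based on $X_1,\ldots,X_n$.

**Theorem 3.2 (Trichotomy of Rank Recovery)** *Suppose that $\liminf\kappa>1$, $D_0\to\infty$, and*

$$(d-n)_+\frac{\log D_0}{D_0}\to\beta\in[0,\infty].$$

*The following statements hold for both $\mathcal B$ and $\mathcal C$.*

*(i) If $\beta=0$, then $\mathcal P\to1$.*

*(ii) If $0<\beta<\infty$, then*

$$\mathcal P_\beta\le\liminf\mathcal P\le\limsup\mathcal P<1,\qquad \mathcal P_\beta=2\Phi\Big(\sqrt{E_1(2\beta/\pi)/8}\Big)-1.$$

*If also $\kappa\to\infty$, then $\mathcal P\to\mathcal P_\beta$.*

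*(iii) If $\beta=\infty$, then $\sup_{\hat d}\inf_\Sigma P_\Sigma(|\hat d-\operatorname{rank}\Sigma|\le l)\to0$ for every fixed $l$.*

For fixed $\kappa>1$, the rank can thus be recovered exactly if and only if $n\ge d-o(d/\log d)$. Confidence intervals of bounded length exist if and only if $n\ge d-O(d/\log d)$. The phenomenon persists for badly conditioned matrices. Under Kaiser's convention $\tau=1$, for example, some shortfall in the sample size can be tolerated as soon as $d/\sqrt p\to\infty$.

## 4 Samples of a Fixed Fraction of the Rank

When $n/d$ stays below one, the error must diverge. It nevertheless remains smaller than the rank by a power of $d$.

**Theorem 4.1 (Optimal Error Exponent)** *Fix $\kappa>1$, and let $d\to\infty$ with $n/d\to\gamma\in(0,1)$. Put $k_0=\sqrt\gamma\,(1-1/\kappa)$ and*

$$\alpha=\int_{\sqrt\gamma}^1\frac{dx}{\sqrt{x(x-k_0)(1-k_0x)}}\Bigg/\int_{k_0}^1\frac{dx}{\sqrt{x(x-k_0)(1-k_0x)}}. \tag{4.1}$$

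*For every $\epsilon>0$, some estimator satisfies*

$$\sup_{\Sigma\in\mathcal B}P_\Sigma\big(|\hat d-\operatorname{rank}\Sigma|>d^{\alpha+\epsilon}\big)\to0,$$

*while every estimator satisfies*

$$\liminf\ \sup_{\Sigma\in\mathcal B}P_\Sigma\big(|\hat d-\operatorname{rank}\Sigma|>d^{\alpha-\epsilon}\big)\ge\tfrac12.$$

For example, $\gamma=1/2$ and $\kappa=2$ give $\alpha\approx0.22$.

## 5 Discussions

The results answer the questions of general structure and optimality raised in [1], in the ranges covered by Theorems 3.2 and 4.1. They have three limitations.

First, our procedures apply to correlation matrices, but the least favorable matrices need not have unit diagonal. We do not determine whether exact knowledge of the variances changes the answer.

Second, the limiting probability is identified only for $\kappa\to\infty$. For bounded $\kappa$ we obtain the threshold but not the constant.

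Third, the observations are Gaussian and noiseless, and convergence involves powers of $1/\log D$. We have not studied numerical performance at moderate dimensions.

## A Two Lemmas

Throughout, $C$ and $c$ denote positive constants, and $\tilde O$ hides a constant times a power of $\log D$.

**Lemma A.1** *The function $f_L$ is holomorphic off $(-\infty,-1]$, is real on $(-1,\infty)$, and has $f_L(0)=1$. For large $L$:*

*(a) $|f_L(\lambda)|\le Ce^{-\pi y_0L/2}/\lambda$ for $\lambda\ge1$.*

*(b) $|f_L(w)|\le Ce^{\pi y_1L/2}(1+|w|)^{-1/2}$. If $\operatorname{Re}w\ge-1/2$, the last factor can be replaced by $e^{-\sqrt{|w|/2}}$.*

*(c) Fix $b_0\ge0$. Then $f_L(\omega/L)\to\hat h(\omega):=\int h(y)e^{-y\omega}dy$ in $L^1$ on the line $\operatorname{Re}\omega=-b_0$. Also $|\partial_Lf_L(w)|\le C$ for $-b_0/L\le\operatorname{Re}w\le0$.*

*Proof.* On both sides of $[1,\infty)$, $\cosh(t\arccos w)$ has the boundary value $\cos(t\operatorname{arccosh}w)$. This gives holomorphy and (a). Part (b) follows from $0\le\operatorname{Re}\arccos w\le\pi$ and the form of the prefactor $\chi(w)$ in (2.2).

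For (c), the ratio in (2.2) equals, with $t=yL$,

$$\frac{e^{-t\arcsin w}+e^{-t\pi+t\arcsin w}}{1+e^{-t\pi}}.$$

In the stated strip, $-\arcsin(b_0/L)\le\operatorname{Re}\arcsin w\le0$. Differentiation gives the bound on $\partial_Lf_L$, and we also have

$$f_L(w)=\chi(w)\big[\hat h(L\arcsin w)+O(e^{-\pi y_0L})\big].$$

Now $|\hat h(\omega)|\le C(1+|\omega|)^{-2}$ on vertical strips, and $|\arcsin w|\ge c\min(1,|w|)$. With the decay of $\chi$, this gives $|f_L(\omega/L)|\le C(1+|\omega|)^{-2}$. Dominated convergence applies. ∎

Write $W=YY^T$, where the $n\times d$ matrix $Y$ has density proportional to $\exp(-\frac12\operatorname{tr}YAY^T)$ and $A=\operatorname{diag}(1/\lambda_k)$. For a smooth matrix field $V(Y)$, bounded together with its derivatives, let

$$\delta(V)=\operatorname{tr}(VAY^T)-\operatorname{div}V.$$

Gaussian integration by parts gives $E[\delta(V)F]=E[\partial_VF]$, where $\partial_V$ is the derivative along $V$. For real $V$ it also gives $E\delta(V)^2=E\operatorname{tr}(VAV^T)+E\operatorname{tr}[(\nabla V)^2]$. Since $A\preceq I$, every complex field satisfies

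$$E|\delta(V)|^2\le E\|V\|_F^2+E\|\nabla V\|_F^2. \tag{A.1}$$

For $x\notin(-\infty,0]$, put $G=(W+x)^{-1}$ and $R=I-Y^TGY$. Then $\operatorname{tr}R=r+xs(x)$ and $R'=\partial_xR=Y^TG^2Y$. For a deterministic diagonal $M$, the derivative of $GYM$ in the direction $H$ is

$$(GHR-GYH^TGY)M.$$

Its divergence is $s\operatorname{tr}MR-\operatorname{tr}MR'$. Therefore

$$\delta(GYM)=\operatorname{tr}M\big[A-(A+s)R+R'\big]. \tag{A.2}$$

Finally, let $\hat v(x)=1/s(x)$, $M_\zeta=(A+\zeta)^{-1}$, and

$$S_q=\{\zeta:1/q\le|\zeta|\le q,\ |\arg\zeta|\le\pi-1/q\}.$$

**Lemma A.2** *Let $d\ge n$ and $D\to\infty$. Assume either that $r\le D/2$, or that $\max_k\lambda_k=O(1)$ and $d=O(n)$. Fix $\epsilon\in(0,1/2)$ and let $q$ be a fixed positive power of $\log D$.*

*Then $Es(D)^2\le3$, and $E|\delta(GYM)|^2=\tilde O(\|M\|^2)$ for $x\in DS_q$. With probability at least $1-D^{-\epsilon}$, for all $x\in DS_q$ and $\zeta\in S_q$,*

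$$K(\hat v(x))=x+\tilde O(D^\epsilon), \tag{A.3}$$

$$\operatorname{tr}M_\zeta R(x)=\operatorname{tr}M_\zeta AM_{s(x)}+\tilde O(D^\epsilon). \tag{A.4}$$

*Proof.* Put $s_0=s(D)$. At $x=D$ and $M=I$, identity (A.2) reads

$$\delta(GY)=D-\operatorname{tr}AR-s_0(r+Ds_0)+\operatorname{tr}R', \tag{A.5}$$

where $0\le\operatorname{tr}AR\le r+Ds_0$ and $0\le\operatorname{tr}R'\le s_0$. Taking expectations gives $DEs_0^2\le D+Es_0$, so $Es_0^2\le3$.

For $\ell\ge0$ and $|\arg x|\le\pi-1/q$, we have $|\ell+x|\ge(\ell+|x|)\sin\frac1{2q}$. Hence on $DS_q$,

$$\|G\|_F^2=\tilde O(s_0/D),\qquad\|GY\|_F^2=\|R'\|_1=\tilde O(s_0),\qquad\|R\|_F^2=\tilde O(r+Ds_0),$$

where $\|\cdot\|_1$ is the trace norm. Also

$$\|\nabla(GYM)\|_F\le\|M\|\big(\|G\|_F\|R\|_F+\|GY\|_F^2\big).$$

In both cases $r=O(D)$, so (A.1) proves the second moment bound.

In particular, (A.5) is at most $D^\epsilon$ in absolute value, except with probability $\tilde O(D^{-2\epsilon})$. On that event $s_0\le2$ and

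$$D-D^\epsilon\le(1+s_0)(r+Ds_0).$$

In the first case this forces $s_0\ge1/5$. In the second case, $s_0\ge n^2/(\operatorname{tr}W+nD)\ge c$ except with probability $O(1/(nd))$, by Chebyshev's inequality.

The summands of $s(x)$ have arguments between $0$ and $-\arg x$. It follows that $s(x)\in S_{q'}$ for all $x\in DS_q$, where $q'\ge q$ is another power of $\log D$.

Let $M$ be $I$ or $M_\zeta$. The quantity $\delta(GYMM_{\zeta'})$ is holomorphic in $(x/D,\zeta,\zeta')$ and has second moment $\tilde O(1)$ on $S_{2q'}^3$. The mean value inequality on polydiscs shows that its supremum over $S_{q'}^3$ also has second moment $\tilde O(1)$. This supremum is therefore at most $D^\epsilon$, except with probability $\tilde O(D^{-2\epsilon})$.

We may now evaluate the right side of (A.2) at $\zeta'=s(x)$, obtaining

$$\operatorname{tr}MR=\operatorname{tr}MAM_{s(x)}+\tilde O(D^\epsilon).$$

For $M=M_\zeta$ this is (A.4). For $M=I$, multiplication by $\hat v(x)$ gives (A.3). ∎

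## B Proof of Theorem 2.1

Since $D/2-r\le K(1)\le D$, we have $L:=\frac2\pi\log K(1)=\frac2\pi\log D+O(1)$ and $rL/D\to a$. Let $b=b_0/L$, where the constant $b_0\ge1$ is large enough that $bD\ge16r$.

**Step 1: Stability.** The divided difference of $K$ is

$$K[v,u]=\frac{K(v)-K(u)}{v-u}=n-\sum_k\frac1{(1+v/\lambda_k)(1+u/\lambda_k)}. \tag{B.1}$$

Using $(1+t)^{-2}\le1-t$ for $0\le t\le1/2$, we obtain

$$\operatorname{Re}K[v,u]\ge bD/4-r\ge bD/8\qquad(\operatorname{Re}v,\operatorname{Re}u\ge b/4). \tag{B.2}$$

Let $U=\{b/2\le\operatorname{Re}v\le2,\ |\operatorname{Im}v|\le3L^3\}$. On $U$, both $K'$ and $K''$ are $\tilde O(D)$. The function $K(v)/v=\sum_kv/(v+\lambda_k)-r$ has real part at least $bD/8$ and modulus at most $|v|D+r$. Thus $K(v)/D$ and $1/v$ lie in $S_q$ for a suitable power $q$ of $\log D$.

We work on the event $\Omega$ of Lemma A.2 with $\epsilon=1/4$. Put $\phi(v)=\hat v(K(v))$. By (A.3) and (B.2),

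$$\phi(v)-v=\tilde O(D^{-3/4}) \tag{B.3}$$

at every $v\in U$ for which $\operatorname{Re}\phi(v)\ge b/4$. This condition holds at $v=1$, because $\phi(1)>0$ and $D\phi(1)^2\ge K(\phi(1))\ge D/4$. By continuity and connectedness, (B.3) holds throughout $U$.

**Step 2: Linearization.** By Rouché's theorem and Cauchy's estimates, $\phi$ has a holomorphic inverse $\psi$ on the rectangle $\{3b/4\le\operatorname{Re}v\le3/2,\ |\operatorname{Im}v|\le2L^3\}$, and

$$\psi(v)-v=-(\phi(v)-v)+\tilde O(D^{-3/2}).$$

For real $v$ we have $\hat K=K\circ\psi$, so this formula provides the continuation used in (2.3). In particular, $\hat K-K=\tilde O(D^{1/4})$ and $\hat L-L=\tilde O(D^{-3/4})$. Define

$$\xi(v)=K'(v)\Big(s(K(v))-\frac1v\Big)-\frac{K''(v)}{2K'(v)}.$$

Taylor expansion, Cauchy's estimates and (B.2) give

$$\frac{\hat K(v)-K(v)}{v^2}-\frac{\hat K''(v)}{2\hat K'(v)}=\xi(v)+\tilde O(D^{-1/2}),\qquad\xi(v)=\tilde O(D^{1/4}), \tag{B.4}$$

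for $b\le\operatorname{Re}v\le1/2$ and $|\operatorname{Im}v|\le\frac32L^3$.

Consider first the contribution of $K(v)/v^2$ to the integral in (2.3). By Lemma A.1(b), we can extend the segment to the whole line at cost $o(1)$ and close the contour to the left. By (2.1) and Lemma A.1(a), the result is

$$\sum_kf_{\hat L}(\lambda_k)-r=-r+O(D^{1-y_0}).$$

Move the remaining part of the integral to the segment $\mathcal S$ from $b-iL^3$ to $b+iL^3$. The connecting pieces are negligible by Lemma A.1(b). Lemma A.1(c) and (B.4) let us replace $\hat L$ by $L$. Therefore, on $\Omega$,

$$\tilde d-d=-F+o(1),\qquad F=\frac1{2\pi i}\int_{\mathcal S}f_L(-v)\xi(v)\,dv. \tag{B.5}$$

**Step 3: A divergence representation.** Let $Q(v,u)=\operatorname{tr}M_{1/v}R(K(u))$. By (A.4) and (B.3), for $v,u\in U$,

$$Q(v,u)=\sum_k\frac{\lambda_kvu}{(\lambda_k+v)(\lambda_k+u)}+\tilde O(D^{1/4})=vK[v,u]-K(v)+\tilde O(D^{1/4}). \tag{B.6}$$

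Put $V_v=-G(K(v))YM_{1/v}/v$. Since $\operatorname{tr}M_{1/v}A=r+K(v)/v$, identity (A.2) becomes

$$v\,\delta(V_v)=\Big(s(K(v))-\frac1v\Big)\big(K(v)+Q(v,v)\big)-\frac{\partial_uQ(v,u)|_{u=v}}{K'(v)}.$$

Substituting (B.6) and its derivative gives

$$\delta(V_v)=\xi(v)+\tilde O(D^{-1/2})\qquad(v\in\mathcal S). \tag{B.7}$$

Next, $\partial_Vs(x)=-2\operatorname{tr}(Y^TG(x)^2V)$ and $R(x)-R(x')=(x-x')Y^TG(x)G(x')Y$. Hence, for $v,u\in\mathcal S$,

$$\partial_{V_v}\xi(u)=-\frac2v\,\partial_u\frac{Q(v,v)-Q(v,u)}{K(v)-K(u)}=\Gamma(v,u)+\tilde O(D^{-3/4}), \tag{B.8}$$

where $\Gamma(v,u)=-2\partial_v\partial_u\log K[v,u]$. The last step uses (B.2), (B.6) and Cauchy's estimates.

**Step 4: The variance.** By (B.1),

$$\frac LDK[\omega/L,\omega'/L]\to\omega+\omega'-a$$

locally uniformly. The first and mixed derivatives of $K[v,u]$ are at most $D$ in modulus when $\operatorname{Re}v,\operatorname{Re}u\ge0$. Thus $L^{-2}\Gamma$ is bounded on $\mathcal S^2$, and after rescaling it converges to

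$$\frac2{(\omega+\omega'-a)^2}=2\int_0^\infty ye^{ay}e^{-y\omega}e^{-y\omega'}dy.$$

Lemma A.1(c) and Fourier inversion give

$$\frac1{(2\pi i)^2}\iint_{\mathcal S^2}f_L(-v)f_L(-u)\Gamma(v,u)\,dv\,du\to\sigma_h^2(a)=:\sigma^2. \tag{B.9}$$

**Step 5: Normality.** Put $V=(2\pi i)^{-1}\int_{\mathcal S}f_L(-v)V_v\,dv$. Both $F$ and $V$ are real and are defined for all $Y$. On $\Omega$, (B.7)–(B.9) give

$$\delta(V)=F+o(1),\qquad\partial_VF=\sigma^2+o(1).$$

Without restricting to $\Omega$, we have $E\delta(V)^2=\tilde O(1)$. We also have $|\partial_VF|=\tilde O(s(D))$, because $\|Y^TG(x')^2G(x)Y\|_1=\tilde O(s(D)/D)$ for $x,x'\in DS_q$.

Let $g$ solve Stein's equation $g'(z)-zg(z)=\varphi(z)-E\varphi(Z)$, where $\varphi$ is bounded and continuous and $Z\sim\mathcal N(0,1)$. Then $g$, $g'$ and $zg$ are bounded [18, Lemma 2.4]. In the identity

$$E[\delta(V)g(F/\sigma)]=\sigma^{-1}E[\partial_VF\;g'(F/\sigma)],$$

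the contribution of $\Omega^c$ is $\tilde O(D^{-1/8})$ by Cauchy–Schwarz. Hence $E\varphi(F/\sigma)\to E\varphi(Z)$, and (B.5) proves (2.4).

Finally, (2.1) and Step 2 give $\hat K(\hat L^{-1/2})=(D/L)(1+o(1))$ on $\Omega$. Since $\tilde d-n=r+O_P(1)$, we obtain $\hat a\to a$. ∎

## C Proof of Theorem 3.1

For a partition $\rho$, let $Z_\rho$ be the zonal polynomial, normalized by $\sum_{|\rho|=j}Z_\rho(U)=(\operatorname{tr}U)^j$. Put

$$(t)_\rho=\prod_{(i,l)\in\rho}\Big(t+l-1-\frac{i-1}2\Big).$$

We use two classical facts.

The first is the Cauchy identity [17, Ch. VII]. With $p_j$ denoting power sums, there are constants $c_\rho>0$ such that, as formal series,

$$\exp\Big(\sum_j\frac{p_j(x)p_j(y)}{2j}\Big)=\sum_\rho c_\rho Z_\rho(x)Z_\rho(y),\qquad c_\rho Z_\rho(I_n)=\frac{(n/2)_\rho}{|\rho|!}. \tag{C.1}$$

The second concerns a standard $n\times n$ Wishart matrix $W_0$ with $N$ degrees of freedom [16, §7.6]. The Laguerre polynomials $\mathcal L_\rho=\mathcal L_\rho(W_0/2)$, indexed by partitions with at most $n$ parts, are orthogonal and satisfy

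$$E\mathcal L_\rho^2=|\rho|!\,Z_\rho(I_n)(N/2)_\rho,$$

$$E\big[\mathcal L_\rho e^{-\operatorname{tr}TW_0/2}\big]=(N/2)_\rho\det(I+T)^{-N/2}Z_\rho(U). \tag{C.2}$$

Here $T\succeq0$ and $U=T(I+T)^{-1}$.

For (a), the Laplace transform of $P$ is $\prod_k\det(I+\lambda_kT)^{-1/2}$. Since $I+\lambda T=(I-U)^{-1}(I-(1-\lambda)U)$, the ratio of the transform of $P'$ to that of $P$ is

$$\exp\Big(-\sum_j\frac{m_j\operatorname{tr}U^j}{2j}\Big).$$

Specialize $p_j(y)=-m_j$ and set

$$\Lambda_0=\sum_\rho c_\rho Z_\rho(y)\frac{\mathcal L_\rho}{(N/2)_\rho}.$$

List the cells of $\rho$ row by row. The shift $l-1-(i-1)/2$ of the $k$-th cell is at most $k-1$, and $(n/2+t)/(N/2+t)$ increases in $t$. Thus $(n/2)_\rho/(N/2)_\rho\le E[B^{|\rho|}]$, and (C.1) gives

$$E\Lambda_0^2=\sum_\rho c_\rho Z_\rho(y)^2\frac{(n/2)_\rho}{(N/2)_\rho}\le E\exp\Big(\sum_j\frac{B^jm_j^2}{2j}\Big).$$

Under $P$, write $W=W_0+W_1$ with independent summands. By (C.1) and (C.2), $E[\Lambda_0e^{-\operatorname{tr}TW/2}]$ is the Laplace transform of $P'$. Here the series converges when summed by degree, because the $m_j$ are bounded and $\|U\|<1$. Uniqueness of Laplace transforms gives $dP'/dP=E[\Lambda_0\mid W]$, and Jensen's inequality proves (3.1).

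For (b), use the same construction with $N+1$ degrees of freedom, $W_1=0$, and $p_j(y)=(1-\lambda)^j$. It gives

$$dP_\lambda/dP_1=\sum_j(1-\lambda)^je_j,$$

where the $e_j$ are orthogonal and do not depend on $\lambda$. Moreover, $Ee_j^2$ is at most $E[B^j]$ times the $j$-th coefficient of $(1-z)^{-1/2}$, and that coefficient is at most one. Integrate against $\Delta$ and bound the $L^1$ norm by the $L^2$ norm. ∎

## D Proof of Theorem 3.2

**Achievability.** Let $\beta<\infty$. Ranks below $n$ are read from $W$. A matrix in $\mathcal C$ of rank $d'\in[n,d]$ has $D\ge\tau d'^2/p\ge(1-o(1))D_0$, by Cauchy–Schwarz. Every limit point of $(d'-n)\log D/D$ is therefore at most $\beta$. Apply Theorem 2.1 along subsequences, round $\tilde d$, and optimize using (2.5). This proves (i) and the first inequality in (ii).

For the converse, let $0<\beta<\infty$ and put $a=2\beta/\pi$ and $L=\frac2\pi\log D_0$. Define $\theta$ by $e^{-\theta}=1-1/\kappa$. Passing to a subsequence, assume that $\kappa\theta\to c_0\in[1,\infty)$. Note that $c_0=1$ if $\kappa\to\infty$. We now use (2.2) with $[y_0,y_1]\subset(1/2,1)$.

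**Step 1: A signed spectrum.** By Lemma A.1(b) and Cauchy's formula around the cut,

$$\frac{f_L(v)}v=\frac1v-\int_1^\infty\frac{\nu(d\mu)}{v+\mu},$$

where $\nu$ is a real signed measure with density bounded by $CD_0^{y_1}\mu^{-3/2}$. Multiplying by $v$ and letting $v\to+\infty$ shows that $\nu$ has total mass one.

The function $m(z)=\int(1-e^{-\mu z})\nu(d\mu)$ has Laplace transform $f_L(v)/v$, and $m(0)=0$. Inversion gives

$$m(Ly)=\frac1{2\pi i}\int_{i\mathbb R}f_L(\omega/L)\frac{e^{\omega y}-1}\omega\,d\omega=\int_0^yh+o(1)\,y$$

uniformly in $y>0$, by Lemma A.1(c). For $y\ge2$ we also have $|m(Ly)-1|\le\|\nu\|e^{-2L}\to0$. Hence, uniformly in $y>0$,

$$|m(Ly)|\le\mathbf 1\{y\ge y_0\}+o(1)\min(1,y). \tag{D.1}$$

**Step 2: Integer multiplicities.** Let $H_\pm(\mu)=\nu_\pm((\mu,\infty))$ and $H=H_+-H_-$, so that

$$m(z)=\int_0^\infty ze^{-\mu z}H(\mu)\,d\mu.$$

The step function $\lfloor H_+\rfloor-\lfloor H_-\rfloor$ is within one of $H$. It equals $1$ on $(0,1)$ and vanishes beyond $D_0^4$.

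Divide $[1,D_0^4]$ into $O(D_0^{1/2}\log D_0)$ intervals whose endpoints have ratio at most $1+D_0^{-1/2}$. On each interval, add to the step function plus or minus the indicator of a subinterval, so that its integral there equals that of $H$. Call the result $H^*$.

Then $\nu^*=-dH^*$ has integer weights, is supported in $[1,\infty)$, has total mass one, and satisfies $\|\nu^*\|=O(D_0^{y_1})$. Define $m^*$ from $\nu^*$ as $m$ was defined from $\nu$. Since $H^*-H$ has mean zero on each interval and is bounded there by two,

$$|m^*(z)-m(z)|\le2D_0^{-1/2}\int_1^{D_0^4}\mu z^2e^{-\mu z}d\mu+CD_0\int_{D_0^4}^\infty ze^{-\mu z}\mu^{-1/2}d\mu.$$

The right side is at most $CD_0^{-1/2}\min(D_0^2\sqrt z,\,1,\,1/z)$. Consequently,

$$\sum_{j\ge1}\frac{(m^*(j\theta)-m(j\theta))^2}j=O\Big(\frac{\log D_0}{D_0}\Big). \tag{D.2}$$

**Step 3: The hypotheses.** Fix an integer $k$. For $0\le i\le k$, let the nonzero spectrum of $\Sigma_i/\tau$ consist of:

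- $N$ copies of $\kappa$;
- the numbers $\kappa(1-e^{-\theta\mu})$, where $\mu$ runs over the atoms of $i\nu_+^*+(k-i)\nu_-^*$, counted with multiplicity.

Choose $N$ so that $\Sigma_i$ has rank $d_i=d-k+i$. These matrices lie in $\mathcal B$. Since $N=d-O(D_0^{y_1})$, we have $N-n\sim d-n$, and each $\Sigma_i$ has $D\sim D_0$.

Give $\Sigma_i$ Haar-distributed eigenvectors. The conditional law of the data given $W$ then does not depend on $i$, so it suffices to compare the laws $P_i$ of $W$.

Apply (3.1) to $P_i$ and $P_{i+1}$, after dividing the spectra by $\kappa$. Here $m_j=m^*(j\theta)$. Put $J=L/\theta$. Then $J\to\infty$ and $J(1-B)\to a/c_0$ in probability. By (D.1) and (D.2), the exponent $S$ in (3.1) satisfies

$$S\le I_++o_P(1),\qquad S\le C+2\log^+\frac1{J(1-B)},\qquad I_+:=\tfrac12E_1(ay_0/c_0).$$

Since $E(1-B)^{-4}=O(J^4)$, the variables $e^S$ are uniformly integrable. With $\Lambda=dP_{i+1}/dP_i$, we conclude that

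$$\limsup E_i\Lambda^2\le e^{I_+}. \tag{D.3}$$

**Step 4: Impossibility.** Let $T$ be the largest total variation distance $\frac12\|P_{i+1}-P_i\|$. Densities satisfy $\max_ip_i\le p_0+\sum_i(p_{i+1}-p_i)_+$. Therefore

$$\mathcal P\le\frac{1+kT}{k+1}. \tag{D.4}$$

Standard inequalities [19, §2.4] and (D.3) give

$$\limsup T\le\min\Big(1-\tfrac12e^{-I_+},\ \tfrac12\sqrt{e^{I_+}-1}\Big).$$

The first bound proves that $\limsup\mathcal P<1$.

For (iii), additional observations can only help, so we may increase $n$ until $\beta$ is any large finite number. The second bound then places all $P_i$ within an arbitrarily small distance $\eta$ of $P_0$. It follows that

$$\min_iP_i(|\hat d-d_i|\le l)\le\frac{2l+1}{k+1}+\eta.$$

Since $k$ and $\eta$ are arbitrary, (iii) follows.

**Step 5: The constant.** Suppose that $\kappa\to\infty$. Take an estimator from Theorem 2.1, built from a second density supported in $(1,\infty)$, and denote its limiting variance by $1/I_-$. The statistic $\tilde Z=\sqrt{I_-}(\tilde d-d_i)$ converges to $\mathcal N(0,1)$ under $P_i$ and to $\mathcal N(\sqrt{I_-},1)$ under $P_{i+1}$.

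Put $g(z)=e^{\sqrt{I_-}z-I_-/2}$ and $g_M=\min(g,M)$. By (D.3), with $Z$ standard normal,

$$\limsup E_i\big(\Lambda-g_M(\tilde Z)\big)^2\le e^{I_+}-2E[g(Z)g_M(Z)]+Eg_M(Z)^2.$$

As $M\to\infty$, the right side tends to $e^{I_+}-e^{I_-}$. The total variation distance equals $\frac12E_i|\Lambda-1|$, and $\frac12E|g(Z)-1|=2\Phi(\sqrt{I_-}/2)-1$. Hence

$$\limsup T\le2\Phi(\sqrt{I_-}/2)-1+\tfrac12\sqrt{e^{I_+}-e^{I_-}}.$$

Both $I_+$ and $I_-$ can be taken arbitrarily close to $\frac12E_1(a)$, the first by letting $y_0\uparrow1$ and the second by (2.5). Letting $k\to\infty$ in (D.4) gives $\limsup\mathcal P\le\mathcal P_\beta$. ∎

## E Proof of Theorem 4.1

Use the coordinate $\zeta=\sqrt\gamma(1+v/\kappa)$. It sends $[-\kappa,-1]$ to the slit $[0,k_0]$ and sends $0$ to $\sqrt\gamma$.

Let $\omega$ be harmonic in the slit unit disc, with value $1$ on the slit and $0$ on the circle. Reflection in the circle extends it to the complement of $[0,k_0]\cup[1/k_0,\infty]$, with boundary values $1$ and $-1$. By the Schwarz–Christoffel formula, its derivative on $(k_0,1/k_0)$ is proportional to the integrand in (4.1). Thus $\alpha=\omega(\sqrt\gamma)$.

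**Upper bound.** We may assume that the rank is at least $n$. Call a spectrum *admissible* if it has between $n$ and $d$ entries, all in $[1,\kappa]$. Fix small $\eta,\epsilon>0$, and let $\mathcal A$ be the arc

$$|\zeta|=1+\eta,\qquad\eta\le\arg\zeta\le\pi-\eta.$$

On $\mathcal A$, convexity of $t\mapsto|1+tv|$ gives $|1+v/\lambda|\ge|1+v/\kappa|$ for $\lambda\le\kappa$. By (B.1), every admissible spectrum therefore has

$$K[v,\bar v]\ge n-\frac{\gamma d}{(1+\eta)^2}\ge cd.$$

It follows that $\operatorname{Im}K(v)\ge cd$ and $|K(v)|\le Cd$, so (A.3) applies at all these values of $K(v)$.

For the true spectrum, put $\phi=\hat v(K(v))$. Then $\operatorname{Im}\phi>0$, and (A.3) gives $\operatorname{Im}K(\phi)>0$. Thus $K[\phi,\bar\phi]>0$. By (B.1),

$$\operatorname{Re}K[v,\phi]\ge\tfrac12\big(K[v,\bar v]+K[\phi,\bar\phi]\big)\ge cd.$$

Using (A.3) again, with probability tending to one we have

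$$\sup_{v\in\mathcal A}|\hat v(K(v))-v|\le d^{2\epsilon-1}. \tag{E.1}$$

Let $\hat d$ be the smallest size of an admissible spectrum satisfying (E.1), or $n$ if there is none. Let $K_1$ be the function of such a spectrum. Applying (A.3) at $x=K_1(v)$ gives $K_1-K=O(d^{2\epsilon})$ on $\mathcal A$ and on its conjugate.

The function $(K(v)-K_1(v))/v$ is holomorphic off the slit, including at infinity. It equals $\hat d-\operatorname{rank}\Sigma$ at $v=0$, and it is $O(d)$ outside the $\eta$-neighborhood of the slit. The two-constants theorem gives

$$|\hat d-\operatorname{rank}\Sigma|\le Cd^{\alpha_\eta+2\epsilon}.$$

Here $\alpha_\eta$ is the probability that planar Brownian motion from $\sqrt\gamma$ reaches that neighborhood before either arc. Since $\alpha_\eta\to\alpha$ as $\eta\to0$, the upper bound follows.

**Lower bound.** Let $\varphi$ map the slit disc conformally onto an annulus, symmetrically about the real axis, with $\log|\varphi|=c_1\omega$ and $c_1>0$. Put

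$$\Psi=\varphi^{\lfloor(1-\epsilon)\log d/c_1\rfloor}.$$

Collapsing the contour onto the pole and the slit shows that

$$\frac1{2\pi i}\oint_{|\zeta|=1}\frac{\zeta^j\Psi(\zeta)}{\zeta-\sqrt\gamma}\,d\zeta=\int\zeta^j\,\Delta(d\zeta)\qquad(j\ge0)$$

for a real signed measure $\Delta$. It consists of an atom at $\sqrt\gamma$ of size comparable to $d^{(1-\epsilon)\alpha}$, and a density of size $O(d^{1-\epsilon})$ on the slit. All its moments are $O(1)$, because $|\Psi|=1$ on the circle. Add an $O(1)$ atom at zero to make the total mass vanish.

Transfer $\Delta$ to eigenvalues by $\lambda=\kappa(1-\zeta/\sqrt\gamma)$. The large atom now sits at $\lambda=0$, and the rest of $\Delta$ lies in $[1,\kappa]$. Let

$$l=\lceil d^{-\epsilon}\|\Delta_+\|\rceil,\qquad N=d-l.$$

Define two priors. Each has Haar eigenvectors, $N$ eigenvalues equal to $\kappa$, and $l$ further independent eigenvalues. These are drawn from $\Delta_+/\|\Delta_+\|$ under the first prior and from $\Delta_-/\|\Delta_+\|$ under the second.

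After scaling by $\kappa$, the right side of (3.2) is at most

$$C\sum_jE[B^j]\min(\gamma^{-j},d^2)=d^{o(1)}.$$

Indeed, $E[B^j]\le(\gamma+o(1))^j$ for $j=O(\log d)$. For a sufficiently large multiple $j_0$ of $\log d$, the terms beyond $j_0$ contribute at most $Cd^2E[B^{j_0}/(1-B)]=O(1)$, by Cauchy–Schwarz.

Replace the $l$ random eigenvalues one at a time. The others contribute an independent summand to $W$, which cannot increase total variation. The distance between the two mixtures is therefore at most

$$l\,d^{o(1)}/\|\Delta_+\|\to0.$$

Under one prior the rank is $d$. Under the other it is $d$ minus a binomial variable with mean at least $cd^{(1-\epsilon)\alpha-\epsilon}$. For small $\epsilon$, every estimator thus errs by more than $d^{\alpha-3\epsilon}$ with probability at least $1/2-o(1)$ under one of the priors. ∎
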